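# The Projected Newton ODE on a Box: A Sharp Convergence Threshold for Strongly Convex Costs and Arbitrary Return Maps Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-timescale algorithms of Bhatnagar [2005] take a Newton step and then clip each coordinate to a box. We ask what their limiting ODE can do when the cost is $C^3$ and strongly convex and its minimizer is interior to the box. For every box of dimension $N\ge2$ and every position of the minimizer, we find the exact threshold $\kappa^*$ on the condition number. It always lies between $3+2\sqrt2$ and $25.3$. Up to $\kappa^*$, every trajectory converges to the minimizer. For every larger condition number, some smooth cost has a stable nonoptimal rest point, and for $N\ge3$ some has an attracting cycle. For $N\ge4$, every smooth orientation-preserving embedding of the $(N-2)$-dimensional disc into itself is exactly the return map of some such cost on a single facet. Assuming bounded, asymptotically unbiased cost estimates and small perturbation sizes, we show that the four-, three-, two- and one-simulation algorithms follow these attractors with high probability when they are near them at a late time.

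**Key Words and Phrases:** Newton-type algorithms, simultaneous perturbation stochastic approximation, projected dynamical systems, condition number, controllability

## 1. INTRODUCTION

Newton-type methods for simulation optimization multiply an estimated gradient by an estimated inverse Hessian (Spall [2000]). Bhatnagar [2005] gave four such algorithms and kept their iterates in a box $C$ by coordinatewise clipping. The same order of operations, scaling followed by projection, appears in Ghoshdastidar et al. [2014], Pachal et al. [2026] and Kartikey and Bhatnagar [2026]. The analysis in Bhatnagar [2005] leads to a projected Newton ODE and takes the cost $J$ as a Liapunov function for it. It concludes that the iterates approach the set $K$ on which the derivative of $J$ along the ODE vanishes.

It has long been known that a clipped step with nondiagonal scaling need not decrease the cost. Bertsekas [1982] and Gafni and Bertsekas [1984] restore descent by restricting the scaling at active constraints. Hauswirth et al. [2021] project in the metric that defines the scaling. Without constraints, Bolte and Pauwels [2022] construct a nonconvergent Newton trajectory for a convex cost that is not strongly convex. To our knowledge, no earlier work determines when the unmodified clipped flow converges, or what it can do otherwise.

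In this article we answer both questions in the case that looks safest: $J$ is strongly convex and no constraint is active at its minimizer $\theta^*$. The unconstrained Newton flow then satisfies $\nabla J(\theta(t))=e^{-t}\nabla J(\theta(0))$. If $J$ is quadratic, clipping never occurs at all.

Let $\alpha$ be the largest angle between $\theta-\theta^*$ and an outer normal of $C$ at a boundary point $\theta$. We prove that
$$\kappa^*=\cot^2(\alpha/4)$$
is the exact threshold on the condition number. Up to and including $\kappa^*$, the cost is a strict Liapunov function. Immediately above it, for $N\ge4$, a single active bound can produce any orientation-preserving self-embedding of the $(N-2)$-disc as a return map. The reason is that the second derivative of $J$ normal to a facet acts as a freely chosen feedback in a controllable system on that facet.

Several tools are borrowed. The angle bound for positive definite matrices is Kantorovich's, and adding such angles goes back to Gustafson [1968]. Converting Gramian-based steering into feedback follows Brockett [2007] and Abdelgalil and Georgiou [2024]. Spreading a diffeomorphism over many small discs is a device of Newhouse et al. [1978]; see also Turaev [2015]. The passage from attractors to iterates is a lock-in argument in the style of Benaïm [1999].

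Section 2 gives the framework, Section 3 states the results, and Section 4 evaluates the threshold. The proofs are in the Appendix.

## 2. MODEL AND ALGORITHMS

### 2.1 The Projected Newton ODE

Let $N\ge2$, let $C=\prod_{i=1}^N[a_{i,\min},a_{i,\max}]$, and fix $\theta^*$ in the interior of $C$. Let $\Pi$ be the Euclidean projection onto $C$. For $\theta\in C$, let $\tilde\pi_\theta(v)$ be $v$ with those components that point out of $C$ at $\theta$ set to zero.

For $\kappa\ge1$, let $\mathcal J_\kappa$ be the set of $C^3$ functions on $\mathbb R^N$ with
$$\nabla J(\theta^*)=0,\qquad I\preceq\nabla^2J\preceq\kappa I .$$
The lower bound $I$ is only a normalization, since the Newton vector $d_J=-(\nabla^2J)^{-1}\nabla J$ does not change when $J$ is rescaled. For these costs, the ODE (17) of Bhatnagar [2005] is
$$\dot\theta=\tilde\pi_\theta(d_J(\theta)).\tag{1}$$
As $d_J$ is Lipschitz on $C$, there is a unique absolutely continuous solution $\Theta_t\theta$, $t\ge0$, from each $\theta\in C$, and it is continuous in $(t,\theta)$ (Dupuis and Nagurney [1993]). Put
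$$K=\{\theta\in C:\nabla J(\theta)^T\tilde\pi_\theta(d_J(\theta))=0\}.$$

A compact forward invariant set $\Lambda$ is *attracting* if it has a neighborhood $W$ in $C$ with $\sup_{\theta\in W}\operatorname{dist}(\Theta_t\theta,\Lambda)\to0$ as $t\to\infty$.

Let $D_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^{N-2}$, and let $D=D_1$. Let $F$ be a facet of $C$, with relative interior $F^o$. We say that $J$ *realizes* a map $\Phi:D\to D$ on $F$ if there are an injective affine map $\iota:D\to F^o$ and a time $T>0$ such that, for every $z\in D$, the solution from $\iota(z)$:

- stays in $F^o$, with $d_J$ pointing strictly out of $C$;
- starts transversally to $\iota(D)$ within $F$;
- first returns to $\iota(D)$ at time $T$, at the point $\iota(\Phi(z))$.

### 2.2 The Four Algorithms

Given $\delta_1,\delta_2>0$ and perturbation vectors $\triangle(n),\hat\triangle(n)$, set
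$$\theta^{\pm}(n)=\theta(n)\pm\delta_1\triangle(n),\qquad \theta^{\pm+}(n)=\theta^\pm(n)+\delta_2\hat\triangle(n).$$
Let $Z^w(n)$ be the estimate of $J(\theta^w(n))$, for $w\in\{-,+,-+,++\}$. The gradient and Hessian estimates are as follows, with $n$ suppressed.

| Algorithm | $\hat G_i$ | $\delta_1\delta_2\triangle_i\hat\triangle_j\,\hat H_{j,i}$ |
|---|---|---|
| 4SA | $(Z^+-Z^-)/(2\delta_1\triangle_i)$ | $(Z^{++}-Z^+-Z^{-+}+Z^-)/2$ |
| 3SA | $(Z^+-Z^-)/(2\delta_1\triangle_i)$ | $Z^{++}-Z^+$ |
| 2SA | $(Z^{++}-Z^+)/(\delta_2\hat\triangle_i)$ | $Z^{++}-Z^+$ |
| 1SA | $Z^{++}/(\delta_2\hat\triangle_i)$ | $Z^{++}$ |

From deterministic $H(0)$ and $\theta(0)\in C$, the updates are
$$H(n+1)=H(n)+c(n)\big(\hat H(n)-H(n)\big),\tag{2}$$
$$\theta(n+1)=\Pi\big(\theta(n)-a(n)\Gamma(H(n))^{-1}\hat G(n)\big).\tag{3}$$

### 2.3 Framework and Assumptions

Let $\mathcal F_n$ be the history before the $n$th perturbations are drawn, and put $s(n)=\sum_{i<n}a(i)$.

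*Assumption (A).* $J\in\mathcal J_\kappa$.

*Assumption (B).* The entries of $\triangle(n)$ and $\hat\triangle(n)$ are independent symmetric $\pm1$ variables, independent of $\mathcal F_n$.

*Assumption (C).* The step-sizes are deterministic and lie in $(0,1]$, with $\sum a(n)=\infty$, $\sum c(n)^2<\infty$ and $a(n)=o(c(n))$.

*Assumption (D).* The map $\Gamma$ is continuous, its values are invertible, and $\Gamma(A)=A$ for symmetric $A\succeq I$.

*Assumption (E).* The $Z^w(n)$ are uniformly bounded, and for a deterministic sequence $r_n\to0$,
$$\big|E[Z^w(n)\mid\mathcal F_n,\triangle(n),\hat\triangle(n)]-J(\theta^w(n))\big|\le r_n .$$

Assumption (E) replaces the fastest, cost-averaging timescale of Bhatnagar [2005], which we do not analyze. Thus the failures found below occur even with unbiased cost estimates. Assumptions (B)–(E) are used only in Section 3.3.

## 3. THE THRESHOLD AND THE DYNAMICS ABOVE IT

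Define $\alpha\in[\pi/4,\pi/2)$ and $\kappa^*$ by
$$\cos\alpha=\min_{v\text{ a vertex of }C}\ \min_i\frac{|v_i-\theta_i^*|}{\|v-\theta^*\|},\qquad \kappa^*=\cot^2(\alpha/4).\tag{4}$$
Hence $3+2\sqrt2<\kappa^*\le\cot^2(\pi/16)<25.3$. Define $\phi=\phi(\kappa)\in[0,\pi/2)$ by $\sin\phi=(\kappa-1)/(\kappa+1)$. Since $(\kappa^*-1)/(\kappa^*+1)=\cos(\alpha/2)$,
$$\kappa\le\kappa^*\iff\alpha+2\phi\le\pi,\tag{5}$$
and the two equalities correspond.

### 3.1 Up to the Threshold

**THEOREM 3.1.** *Let $\kappa\le\kappa^*$ and $J\in\mathcal J_\kappa$. Then $J$ strictly decreases along solutions of (1) away from $\theta^*$, and $\Theta_t\theta\to\theta^*$ uniformly on $C$. If $\kappa<\kappa^*$, then $\rho=\cos\phi+\min\{0,\cos(\alpha+\phi)\}$ is positive and*
$$J(\Theta_t\theta)-J(\theta^*)\le e^{-2\rho t/\kappa}\big(J(\theta)-J(\theta^*)\big).$$

### 3.2 Above the Threshold

**THEOREM 3.2.** *Let $\kappa>\kappa^*$. There is a facet $F$ of $C$ with the following properties.*

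*(a) Some $C^\infty$ cost in $\mathcal J_\kappa$ has an attracting rest point in $F^o$.*

*(b) If $N\ge3$, some $C^\infty$ cost in $\mathcal J_\kappa$ has an attracting periodic orbit in $F^o$. This orbit contains a point at positive distance from $K$.*

*(c) If $N\ge4$, every smooth orientation-preserving embedding $\Phi:D\to D$ is realized on $F$ by some $C^\infty$ cost in $\mathcal J_\kappa$. If $\Phi(D)\subset\operatorname{int}D$, the forward orbits of $\iota\big(\bigcap_{j\ge0}\Phi^j(D)\big)$ form an attracting set.*

*Remark 3.1.* The realization in (c) is exact, and $N-2$ is the full dimension of a cross-section of a facet. For example, Smale's horseshoe occurs for $N=4$. The time-one map of the Lorenz flow on a trapping ellipsoid occurs for $N=5$. Part (b) already shows that $J$ is not in general a Liapunov function for (1), contrary to the last step in the proof of Theorem 3.1 of Bhatnagar [2005].

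The basins constructed in Theorem 3.2 are small. For larger $\kappa$, a nonoptimal rest point can capture nearly the whole box.

**THEOREM 3.3.** *Let $N\ge3$. There are a point $p\in\partial C$ and a constant $L$ such that, for all sufficiently large $\kappa$, some $C^\infty$ cost in $\mathcal J_\kappa$ satisfies*
$$\operatorname{vol}\{\theta\in C:\Theta_t\theta\not\to p\}\le L\,\kappa^{-(N-2)/2}.$$

*Remark 3.2.* If the unconstrained minimizer is allowed to lie outside $C$, the conclusions of Theorem 3.2 hold for every $\kappa>1$. In place of Lemma A.3, take $J_0=\frac12(\theta-q)^TQ(\theta-q)$, where $q=p+\nu$, $p\in F^o$, and $\nu$ is the outer unit normal of $F$. Here $Q$ is any symmetric matrix with spectrum in $(1,\kappa)$ for which $\nu$ is not an eigenvector. The rest of the proof is unchanged.

### 3.3 Consequences for the Four Algorithms

**THEOREM 3.4.** *Assume (A)–(E) and consider any of the four algorithms. Let $\Lambda$ be an attracting set of (1) with neighborhood $W$, and let $\gamma,T>0$. There is $\hat\delta>0$ such that, for all $\delta_1,\delta_2\in(0,\hat\delta]$, there are numbers $\epsilon_n\to0$ with the following property. On $\{\theta(n)\in W\}$, with probability at least $1-\epsilon_n$ given $\mathcal F_n$, every sufficiently large $j$ admits a point $\vartheta_j\in\Lambda$ with*
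$$\|\theta(i)-\Theta_{s(i)-s(j)}\vartheta_j\|\le\gamma\quad\text{whenever }0\le s(i)-s(j)\le T.$$

**COROLLARY 3.5.** *Assume (A)–(E) and consider any of the four algorithms.*

*(a) Let $\kappa\le\kappa^*$ and $\eta>0$. For all sufficiently small $\delta_1,\delta_2$, we have $\limsup_n\|\theta(n)-\theta^*\|\le\eta$ with probability one.*

*(b) Let $\kappa>\kappa^*$ and $N\ge3$, and take the cost and the neighborhood $W$ from Theorem 3.2(b). There is $\eta>0$ such that the following holds for all sufficiently small $\delta_1,\delta_2$. If $P(\theta(n)\in W)>0$ for infinitely many $n$, then with positive probability $\theta(n)$ does not converge and $\limsup_n\operatorname{dist}(\theta(n),K)>\eta$.*

*Remark 3.3.* The proviso in (b) can be met for every step-size schedule. Add a constant to $J$ so that $0<J<L$ near $C$. Let the $Z^w(n)$ be conditionally independent, equal to $L$ with probability $J(\theta^w(n))/L$ and to $0$ otherwise. With positive probability all estimates before time $n$ vanish, and then $\theta(n)=\theta(0)$. So it suffices to start in $W$.

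## 4. NUMERICAL VALUES OF THE THRESHOLD

Table I evaluates (4). No simulation is involved.

**Table I. Values of $\kappa^*$**

| Box and minimizer | $\cos\alpha$ | $\kappa^*$ |
|---|---|---|
| Square, central minimizer | $1/\sqrt2$ | 25.27 |
| $[0.1,0.6]^4$, $\theta_i^*=0.3$ | $0.2/\sqrt{0.31}$ | 10.39 |
| $[0.1,0.6]^{50}$, $\theta_i^*=0.3$ | $0.2/\sqrt{4.45}$ | 6.69 |
| Any boxes, $N\to\infty$ | $\to0$ | $\to5.83$ |

The middle rows are the boxes and targets in the experiments of Bhatnagar [2005]. Those experiments use the Jacobi variant, whose scaling matrix $M$ is diagonal and positive. In that case $\nabla J^T\tilde\pi_\theta(-M\nabla J)$ is a sum of terms $-M_{ii}(\nabla_iJ)^2$, so the cost never increases along the ODE. Diagonal scaling, adopted there to save computation, therefore also rules out the cycles found here.

## APPENDIX

Throughout, $\angle(u,v)\in[0,\pi]$ is the angle between two nonzero vectors. It satisfies the triangle inequality.

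### A.1 Convergence up to the Threshold

**LEMMA A.1.** *For $x\ne0$, the set $\{Ax:I\preceq A\preceq\kappa I\}$ is the closed ball with center $\frac{\kappa+1}2x$ and radius $\frac{\kappa-1}2\|x\|$. Its points have exactly the directions within angle $\phi$ of $x$. For $\kappa>1$, angle $\phi$ occurs only on its boundary.*

PROOF. Write $A=\frac{\kappa+1}2I+\frac{\kappa-1}2E$, with $E$ symmetric and $\|E\|\le1$. Multiples of reflections show that $Ex$ fills the ball of radius $\|x\|$. The tangent cone from the origin to the resulting ball has half-angle $\phi$. □

**LEMMA A.2.** *If $z\neq0$ is in the outer normal cone of $C$ at $\theta$, then $\angle(z,\theta-\theta^*)\le\alpha$. For some facet $F$ with outer unit normal $\nu$, the supremum of $\angle(\nu,p-\theta^*)$ over $p\in F^o$ equals $\alpha$.*

PROOF. On a facet with outer unit normal $\nu$, the quantity $\nu^T(\theta-\theta^*)$ is constant, and $\|\theta-\theta^*\|$ is largest at a vertex. With (4), this gives the second claim, and the first claim for facet normals. The normal cone is generated by facet normals, and the vectors within angle $\alpha<\pi/2$ of $\theta-\theta^*$ form a convex cone. □

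PROOF OF THEOREM 3.1. Let $x=\theta-\theta^*\ne0$, $g=\nabla J(\theta)$, $d=d_J(\theta)$ and $\psi=\angle(x,g)$. We have
$$g=\int_0^1\nabla^2J(\theta^*+tx)\,x\,dt,\qquad g=\nabla^2J(\theta)(-d).\tag{6}$$
By Lemma A.1, $\psi\le\phi$ and $\angle(g,-d)\le\phi$.

Write $\tilde\pi_\theta(d)=d-z$, where $z$ is in the normal cone and $\|z\|\le\|d\|$. If $z\neq0$, Lemma A.2 gives $\angle(g,z)\le\alpha+\psi<\pi$. In all cases, therefore,
$$g^T\tilde\pi_\theta(d)\le-\|g\|\|d\|\big(\cos\phi+\min\{0,\cos(\alpha+\psi)\}\big).\tag{7}$$
By (5), the right side is negative unless $\kappa=\kappa^*$ and $\psi=\phi$.

In that remaining case, $g$ is an extreme point of the ball in Lemma A.1. The continuous integrand in (6) takes values in this ball and has mean $g$, so it equals $g$ identically. At $t=1$ this gives $d=-x$, which points into $C$. Hence $z=0$ and $g^Td<0$.

Thus $J$ strictly decreases away from $\theta^*$. An $\omega$-limit set is forward invariant and $J$ is constant on it, so it equals $\{\theta^*\}$. Dini's theorem, applied to $J\circ\Theta_t$, makes the convergence uniform. The rate follows from (7) and $\|g\|\|d\|\ge\|g\|^2/\kappa\ge2(J(\theta)-J(\theta^*))/\kappa$. □

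### A.2 Dynamics above the Threshold

Fix $\kappa>\kappa^*$, and take $F$ and $\nu$ from Lemma A.2.

**LEMMA A.3.** *There are $p\in F^o$, $\lambda>0$, a positive definite matrix $Q$ and a smooth $J_0\in\mathcal J_\kappa$ such that:*

*(i) the eigenvalues of $\nabla^2J_0$ stay in a compact subset of $(1,\kappa)$;*

*(ii) near $p$, $J_0(\theta)=\frac12(\theta-q)^TQ(\theta-q)+\text{const}$, where $q=p+\lambda\nu$;*

*(iii) $\nu$ is not an eigenvector of $Q$.*

PROOF. Choose $1<\kappa_1<\kappa_2<\kappa$ with $\kappa_2/\kappa_1>\kappa^*$, and put $\phi'=\phi(\kappa_2/\kappa_1)$. By (5) and Lemma A.2, some $p\in F^o$ has $\angle(p-\theta^*,-\nu)<2\phi'$. The bisector of these two directions is within $\phi'$ of each. Lemma A.1 then gives symmetric matrices $P,Q$ with spectra in $[\kappa_1,\kappa_2]$, and $\lambda>0$, such that
$$P(p-\theta^*)=-\lambda Q\nu.\tag{8}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For small $\sigma>0$, set
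$$J_0(\theta)=\tfrac12(\theta-\theta^*)^TP(\theta-\theta^*)+\tfrac12\chi\big(\sigma\log\|\theta-p\|\big)(\theta-p)^T(Q-P)(\theta-p).$$
The second term vanishes near $\theta^*$. The first and second derivatives of the cutoff are $O(\sigma/\|\theta-p\|)$ and $O(\sigma/\|\theta-p\|^2)$. Hence $\nabla^2J_0=(1-\chi)P+\chi Q+O(\sigma)$ uniformly, which gives (i).

Near $p$ the Hessian is $Q$, and $\nabla J_0(p)=Q(p-q)$ by (8). This gives (ii). Finally, (8) implies $(p-\theta^*)^TQ\nu<0$, while $(p-\theta^*)^T\nu>0$. This gives (iii). □

Use coordinates $\theta=p+(x,y)$, with $x\in\mathbb R^{N-1}$ along $F$ and $y$ along $\nu$. Near $p$, the box is $\{y\le0\}$. Write
$$Q=\begin{pmatrix}A&b\\b^T&h\end{pmatrix},$$
where $b\ne0$ by (iii). The next lemma turns the normal curvature of the cost into a control input.

**LEMMA A.4.** *There are matrices $B,R$ and a vector $\beta$, with $(B,\beta)$ controllable, for which the following holds. Let $r>0$. Let $U_\epsilon:\mathbb R^{N-1}\to\mathbb R$ be smooth functions, bounded in $C^2$ on bounded sets uniformly in small $\epsilon>0$. Put*
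$$V_\epsilon(\xi)=B\xi+U_\epsilon(\xi)(\beta+\epsilon R\xi).\tag{9}$$
*Then for every sufficiently small $\epsilon$, some smooth $J\in\mathcal J_\kappa$ satisfies*
$$d_J\big(p+(\epsilon\xi,0)\big)=\big(\epsilon V_\epsilon(\xi),\ \lambda-\epsilon U_\epsilon(\xi)\big),\qquad\|\xi\|\le r.$$
*In particular, on this part of $F$ the ODE (1) is $\dot\xi=V_\epsilon(\xi)$.*

PROOF. Put $\beta=A^{-1}b\ne0$. Choose a basis, orthonormal for the inner product defined by $A$, in which all coordinates of $\beta$ are nonzero. Let $R$ be diagonal in this basis, with distinct entries. Then $S=AR$ is symmetric. With $B=-I-\lambda R$, the pair $(B,\beta)$ is controllable, by the Vandermonde determinant.

Consider a cost that locally equals
$$J_0+\tfrac12y\,x^TSx+\tfrac12y^2k(x).$$
On $y=0$, its gradient and Hessian are
$$\begin{pmatrix}Ax-\lambda b\\ b^Tx-\lambda h+\frac12x^TSx\end{pmatrix},\qquad\begin{pmatrix}A&b+Sx\\(b+Sx)^T&h+k(x)\end{pmatrix}.$$
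So $(v,\lambda-u)$ solves the Newton equations exactly when
$$v=Bx+u(\beta+Rx),\qquad(\lambda-u)k=hu-b^Tx-\tfrac12x^TSx-(b+Sx)^Tv.$$
We prescribe $u$ and solve the second equation for $k$. With $x=\epsilon\xi$ and $u=\epsilon U_\epsilon(\xi)$, we obtain $v=\epsilon V_\epsilon(\xi)$ and $k=\epsilon k_\epsilon(\xi)$, where
$$k_\epsilon=\frac{hU_\epsilon-b^T\xi-\frac\epsilon2\xi^TS\xi-(b+\epsilon S\xi)^TV_\epsilon}{\lambda-\epsilon U_\epsilon}.$$

Fix a smooth compactly supported $\chi(\xi,\zeta)$ that equals $1$ near $\{\|\xi\|\le r,\ \zeta=0\}$. At $\theta=p+\epsilon(\xi,\zeta)$, define
$$J(\theta)=J_0(\theta)+\frac{\epsilon^3}2\chi(\xi,\zeta)\big(\zeta\,\xi^TS\xi+\zeta^2k_\epsilon(\xi)\big).$$
For small $\epsilon$, we have $\lambda-\epsilon U_\epsilon>0$ on the support of $\chi$, and $k_\epsilon$ is uniformly bounded in $C^2$ there. The added term has Hessian $O(\epsilon)$ in $\theta$, and its support shrinks to $p$. By Lemma A.3(i), $J\in\mathcal J_\kappa$, and $J$ has the required local form. Clipping removes exactly the positive normal component $\lambda-\epsilon U_\epsilon$. □

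**LEMMA A.5.** *Let $N\ge3$. There is $\eta_0>0$ such that every smooth $\Psi:D_2\to\mathbb R^{N-2}$ with $\Psi(D)\subset D$ and $\|\Psi-\mathrm{id}\|_{C^1(D_2)}\le\eta_0$ has its restriction to $D$ realized on $F$, with return time $2\pi$, by some smooth $J\in\mathcal J_\kappa$.*

PROOF. *Step 1: a periodic reference system.* By the pole placement theorem, a controllable pair can be given any real monic characteristic polynomial by linear feedback (Sontag [1998]). Choose $f$ so that $B_1=B+\beta f^T$ has the simple eigenvalues $\pm\mathrm i,\pm2\mathrm i,\dots$, together with $0$ if $N-1$ is odd. Then $e^{2\pi B_1}=I$. In suitable linear coordinates $(\omega,\xi')\in\mathbb C\times\mathbb R^{N-3}$,
$$e^{tB_1}(\omega,\xi')=(e^{\mathrm it}\omega,\ O(t)\xi'),$$
with $O(t)$ invertible and $2\pi$-periodic.

In these coordinates put $\iota_0(z)=(4+z_1,\ (z_2,\dots,z_{N-2}))$ and $\Xi(t,z)=e^{tB_1}\iota_0(z)$. The map $\Xi$ is a diffeomorphism from $(\mathbb R/2\pi\mathbb Z)\times\{z_1>-4\}$ onto $\{\omega\ne0\}$.

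*Step 2: steering.* Take a smooth nonzero $\chi_0\ge0$ with compact support in $(0,2\pi)$, and put $m(t)=\chi_0(t)e^{(2\pi-t)B_1}\beta$. The Gramian
$$\mathsf G=\int_0^{2\pi}e^{(2\pi-t)B_1}\beta\,m(t)^T\,dt$$
is positive definite, because $(B_1,\beta)$ is controllable. For $w\in\mathbb R^{N-1}$, let $Y(t;z,w,\epsilon)$ solve
$$\dot\xi=B\xi+\big(f^T\xi+m(t)^Tw\big)(\beta+\epsilon R\xi),\qquad\xi(0)=\iota_0(z).$$
At $\epsilon=0$ this equation is linear, and $Y(2\pi;z,w,0)=\iota_0(z)+\mathsf Gw$. By the implicit function theorem and compactness of $D_2$, for small $|\epsilon|$ there is $w_\epsilon(z)$, smooth in $(z,\epsilon)$, such that
$$Y(2\pi;z,w_\epsilon(z),\epsilon)=\iota_0(\Psi(z)),\qquad w_0(z)=\mathsf G^{-1}\big(\iota_0(\Psi(z))-\iota_0(z)\big).$$
Put $X_\epsilon(t,z)=Y(t;z,w_\epsilon(z),\epsilon)$. On $[0,2\pi]\times D_2$, we have $\|X_0-\Xi\|_{C^1}=O(\eta_0)$, with a constant independent of $\Psi$. Also $X_\epsilon\to X_0$ in $C^1$ as $\epsilon\to0$.

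*Step 3: conversion to feedback.* For small $\eta_0$, and then small $\epsilon$, we can write $X_\epsilon=\Xi\circ(\tau,\bar z)$. Here $(\tau,\bar z)$ is $C^1$-close to the identity on the convex set $[0,2\pi]\times D_2$, and so is an embedding. Moreover, $\tau(0,z)=0$, $\tau(2\pi,z)=2\pi$ and $\partial_t\tau>0$. Hence $X_\epsilon$ maps $(0,2\pi)\times\operatorname{int}D_2$ diffeomorphically onto an open set disjoint from $\iota_0(D)$.

Let $\chi_1$ be smooth, equal to $1$ on $D$ and compactly supported in $\operatorname{int}D_2$. Define
$$U_\epsilon(\xi)=f^T\xi+\chi_1(z)\,m(t)^Tw_\epsilon(z)\quad\text{at }\xi=X_\epsilon(t,z),$$
and $U_\epsilon(\xi)=f^T\xi$ elsewhere. The second term has compact support in the open set just described. So $U_\epsilon(\xi)$ is jointly smooth in $(\xi,\epsilon)$ up to $\epsilon=0$, which gives the uniform $C^2$ bounds.

For $z\in D$, the curve $X_\epsilon(\cdot,z)$ solves $\dot\xi=V_\epsilon(\xi)$. It starts transversally to $\iota_0(D)$ and first returns to it at time $2\pi$, at $\iota_0(\Psi(z))$. These curves lie in a ball independent of $\epsilon$. Apply Lemma A.4, with $\iota(z)=p+(\epsilon\iota_0(z),0)$. □

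**LEMMA A.6.** *Suppose a smooth $J$ realizes $\Phi$ with return time $T$, and $\Phi(D)\subset\operatorname{int}D$. Put $D_\infty=\bigcap_j\Phi^j(D)$. Then $\Lambda=\{\Theta_t\iota(z):z\in D_\infty,\ 0\le t\le T\}$ is attracting.*

PROOF. The set $\Lambda$ is compact and forward invariant. The compact sets $\Phi^j(D)$ decrease to $D_\infty$, so solutions from $\iota(D)$ approach $\Lambda$ uniformly.

Near $\Lambda$, the motion on $F$ follows a smooth vector field. Each point of $\Lambda$ reaches $\iota(\operatorname{int}D)$ transversally at a time in $(0,2T]$. Nearby points of $F$ therefore reach it within time $2T+1$.

The outward component of $d_J$ is bounded below by a positive constant near $\Lambda$. So points of $C$ close enough to $\Lambda$ land on $F$, close to $\Lambda$, within time $1$. By compactness, a whole neighborhood of $\Lambda$ in $C$ reaches $\iota(D)$ in bounded time. □

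PROOF OF THEOREM 3.2. (a) Near $p$ we have $d_{J_0}=q-\theta$. Thus $\dot x=-x$, and $\dot y=\lambda-y$ until $y$ reaches $0$. So $p$ is attracting.

(b) Apply Lemmas A.5 and A.6 to $\Psi(z)=(1-\eta_0/4)z$, taking $\eta_0<1$. This gives an attracting orbit of period $2\pi$. On it, $d_J=(v,w)$ with $v=\dot x\ne0$ and $w>0$. Multiplying the tangential Newton equations by $v^T$ gives
$$v^T\nabla^2_{xx}J\,v+w\,\frac{d}{dt}(\partial_yJ)=-\frac{dJ}{dt}.$$
If $dJ/dt$ vanished on the whole orbit, $\partial_yJ$ would strictly decrease along it, which periodicity forbids. So $dJ/dt\ne0$ at some point of the orbit. By continuity, nearby points of $F$ are outside $K$. Nearby interior points are outside $K$ because $\nabla J^Td_J<0$ there.

(c) We use the disc theorem and isotopy extension (Hirsch [1976], Chapter 8). Together they say that an orientation-preserving embedding of $D$ in $\mathbb R^{N-2}$ is the restriction of the time-one map of a compactly supported, smooth, time-dependent vector field. Choose such a field for $\Phi$, supported in $\operatorname{int}D_\varrho$ with $\varrho>1$. Let $\Phi_j$ be its flow from time $(j-1)/\ell$ to time $j/\ell$. Then $\Phi=\Phi_\ell\circ\dots\circ\Phi_1$ on $D$, and $\|\Phi_j-\mathrm{id}\|_{C^1}=O(1/\ell)$ uniformly in $j$.

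Since $N-2\ge2$, we can let $\Omega$ be the rotation by $2\pi/\ell$ in the first two coordinates. Put $z_0=(\frac12,0,\dots,0)$ and $\sigma_j(z)=\Omega^j(z_0+rz)$. Choose $r\in(0,1)$ so small that the balls $\sigma_j(D_\varrho)$, $0\le j<\ell$, are disjoint and lie in $D$. Define
$$\Upsilon=\sigma_{j-1}\circ\Phi_j\circ\sigma_{j-1}^{-1}\quad\text{on }\sigma_{j-1}(D_\varrho),\qquad 1\le j\le\ell,$$
and let $\Upsilon$ be the identity elsewhere.

Conjugation by a contracting similarity does not increase the $C^1$ distance from the identity. Hence $\Psi=\Omega\circ\Upsilon$ preserves $D$ and satisfies $\|\Psi-\mathrm{id}\|_{C^1(D_2)}=O(1/\ell)$. For large $\ell$, Lemma A.5 realizes $\Psi$.

Now $\Psi\circ\sigma_{j-1}=\sigma_j\circ\Phi_j$ on $D_\varrho$, and $\sigma_\ell=\sigma_0$. So a point $\sigma_0(z)$, $z\in D$, visits the other $\ell-1$ balls in turn and first returns to $\sigma_0(D)$ at $\sigma_0(\Phi(z))$. Thus $\Phi$ is realized with section $\iota\circ\sigma_0$ and return time $2\pi\ell$. Lemma A.6 gives the last assertion. □

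### A.3 A Rest Point with a Large Basin

PROOF OF THEOREM 3.3. Take any facet $F$, with outer unit normal $\nu$, and $p\in F^o$ with $p-\theta^*$ not parallel to $\nu$. In coordinates $(x,y)$ at $p$, we have $\theta^*=(x^*,y^*)$ with $x^*\ne0$ and $y^*<0$. Put
$$q=p+\nu,\qquad u=\frac{\theta^*-q}{\|\theta^*-q\|},\qquad P=uu^T+\frac\kappa3(I-uu^T),$$
where $\kappa\ge3$. In the variable $\xi=P^{1/2}(\theta-q)$, the point $\theta^*$ becomes $\xi^*=\theta^*-q$, which does not depend on $\kappa$.

Let $\chi$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Set
$$J=\|\xi\|^2-2\chi(\xi/r)\,\xi^T\xi^*.$$
Its Hessian in $\xi$ is $2I+O(1/r)$. Fix $r>\|\xi^*\|$, independently of $\kappa$, so that this Hessian lies between $I$ and $3I$. Then $P\preceq\nabla^2J\preceq3P$ and $\nabla J(\theta^*)=0$, so $J\in\mathcal J_\kappa$.

Outside the ellipsoid $E=\{\|\xi\|\le2r\}$, we have $d_J=q-\theta$. The clipped flow of $q-\theta$ has $x(t)=e^{-t}x(0)$ and converges to $p$. It suffices to bound the volume of the starting points from which this flow meets $E$.

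The set $E$ lies within distance $w=2r\sqrt{3/\kappa}$ of the line $\{(sx^*,\ 1-s(1-y^*)):s\in\mathbb R\}$. Points of $C$ have $y\le0$. Hence, for large $\kappa$, every point of $E\cap C$ satisfies
$$\operatorname{dist}(x,\mathbb Rx^*)\le w,\qquad\|x\|\ge\frac{1-w}{1-y^*}\|x^*\|-w\ge c_0,$$
with $c_0>0$ independent of $\kappa$. If the flow meets $E$ at time $t$, then $e^t\le\operatorname{diam}(C)/c_0$. So $x(0)$ is within $O(w)$ of a fixed line in $\mathbb R^{N-1}$. Such starting points have volume $O(w^{N-2})$. □

### A.4 Algorithms 4SA, 3SA, 2SA and 1SA

**LEMMA A.7.** *Assume (A)–(E), and let $T,\gamma>0$. For all sufficiently small $\delta_1,\delta_2$, there are numbers $\epsilon_n\to0$ such that, with probability at least $1-\epsilon_n$ given $\mathcal F_n$,*
$$\|\theta(i)-\Theta_{s(i)-s(j)}\theta(j)\|\le\gamma\quad\text{for all }i\ge j\ge n\text{ with }s(i)-s(j)\le T.$$

PROOF. Let $\delta=\delta_1+\delta_2\le1$. Below, $o(1)$ denotes a deterministic bound that tends to $0$ as $n\to\infty$, uniformly over indices $j\ge n$. It may depend on $\delta_1,\delta_2$. For fixed $\delta_1,\delta_2$, the sequences $\hat G$, $\hat H$, $H$ and $M=\Gamma(H)^{-1}$ have deterministic bounds.

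*Step 1: conditional means.* Replace each $Z^w$ by $J(\theta^w)$, which changes the conditional means by $o(1)$. By symmetry of the perturbations, the mean of $\hat G_i$ is then
$$E[\triangle_iJ(\theta^+)]/\delta_1\quad\text{or}\quad E[\hat\triangle_iJ(\theta^{++})]/\delta_2 .$$
In all four algorithms, the mean of $\hat H_{j,i}$ is
$$E[\triangle_i\hat\triangle_jJ(\theta^{++})]/(\delta_1\delta_2).$$
By the fundamental theorem of calculus in $\triangle_i$, $\hat\triangle_i$ or the pair $(\triangle_i,\hat\triangle_j)$, these are averages of $\nabla_iJ$ and $\nabla^2_{j,i}J$ over points within $\sqrt N\delta$ of $\theta$. Hence, with $L$ depending only on $J$ and $C$,
$$\|E[\hat G(j)\mid\mathcal F_j]-\nabla J(\theta(j))\|+\|E[\hat H(j)\mid\mathcal F_j]-\nabla^2J(\theta(j))\|\le L\delta+o(1).\tag{10}$$

*Step 2: martingale terms.* Consider
$$\mathcal M_j=\sum_{i=n}^{j-1}c(i)\big(\hat H(i)-E[\hat H(i)\mid\mathcal F_i]\big),\qquad\mathcal M'_j=\sum_{i=n}^{j-1}a(i)M(i)\big(\hat G(i)-E[\hat G(i)\mid\mathcal F_i]\big).$$
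By Doob's inequality, with conditional probability $1-o(1)$ both are bounded for all $j\geq n$ by $\big(\sum_{i\ge n}(a(i)^2+c(i)^2)\big)^{1/4}=o(1)$. We work on this event.

*Step 3: the Hessian.* Put $\mathcal E(j)=H(j)-\mathcal M_j-\nabla^2J(\theta(j))$. The Hessian is Lipschitz on $C$, and $\|\theta(j+1)-\theta(j)\|=O(a(j))=o(c(j))$. So (2) and (10) give
$$\|\mathcal E(j+1)\|\le(1-c(j))\|\mathcal E(j)\|+c(j)\big(L\delta+o(1)\big).$$
Let $\mu_n=\sup_{i\ge n}a(i)/c(i)$, which tends to $0$. Once $s(j)-s(n)\ge\sqrt{\mu_n}$, we have $\sum_{i=n}^{j-1}c(i)\ge\mu_n^{-1/2}$, and therefore
$$\|H(j)-\nabla^2J(\theta(j))\|\le L\delta+o(1).$$
For these $j$, Assumption (D), compactness and (10) give
$$\|M(j)E[\hat G(j)\mid\mathcal F_j]+d_J(\theta(j))\|\le\omega(\delta)+o(1),$$
where $\omega(\delta)\to0$ as $\delta\to0$. The earlier indices have total step-size $o(1)$.

*Step 4: the parameter.* We can now write (3) as
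$$\theta(j+1)=\Pi\big(\theta(j)+a(j)d_J(\theta(j))+\zeta(j)\big).$$
The partial sums of $\zeta$ over any block after $n$ of $s$-length at most $T$ are bounded by $T\omega(\delta)+o(1)$.

The piecewise constant interpolation of this recursion and the solution of (1) are, coordinate by coordinate, the images of their unclipped input paths under the Skorokhod map of an interval. That map is Lipschitz in the supremum norm (Kruk et al. [2007]). Gronwall's inequality now bounds the distance between the two paths on such a block by $L_T\,\omega(\delta)+o(1)$, with $L_T$ independent of $\delta$. Choose $\delta$ small and then $n$ large, and set $\epsilon_n=1$ for smaller $n$. □

PROOF OF THEOREM 3.4. Choose $\gamma'\in(0,\gamma]$ so that the closed $\gamma'$-neighborhood of $\Lambda$ in $C$ lies in $W$, and so that solutions starting within $\gamma'$ of each other stay within $\gamma/2$ on $[0,T]$. Choose $T_0\ge1$ so that $\operatorname{dist}(\Theta_t\theta,\Lambda)\le\gamma'/2$ for all $\theta\in W$ and $t\ge T_0$. Apply Lemma A.7 with horizon $\max\{T,2T_0+1\}$ and tolerance $\gamma'/2$.

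On the resulting event, if $\theta(n)\in W$, we claim that $\operatorname{dist}(\theta(j),\Lambda)\le\gamma'$ whenever $s(j)-s(n)\ge T_0$. This is immediate when $s(j)-s(n)\le2T_0+1$. For larger $j$, choose $i$ with $s(j)-s(i)\in[T_0,T_0+1]$. By induction $\theta(i)\in W$, and Lemma A.7 applied from $i$ proves the claim for $j$.

Now let $\vartheta_j$ be a point of $\Lambda$ nearest to $\theta(j)$, and apply Lemma A.7 from $j$. □

PROOF OF COROLLARY 3.5. (a) By Theorem 3.1, $\{\theta^*\}$ is attracting with $W=C$. Apply Theorem 3.4 with $\gamma=\eta$ and let $n\to\infty$.

(b) Choose $\eta$ so that the orbit has diameter greater than $2\eta$ and contains a point at distance greater than $2\eta$ from $K$. Apply Theorem 3.4 with $\gamma=\eta$ and $T=2\pi+1$, at a time $n$ with $\epsilon_n<1$ and $P(\theta(n)\in W)>0$. Since $a(j)\to0$, with positive probability every point of the orbit is within $\eta$ of a limit point of the iterates. Both conclusions follow. □

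## REFERENCES

ABDELGALIL, M. AND GEORGIOU, T. T. 2024. Collective steering in finite time: Controllability on $\mathrm{GL}^+(n,\mathbb R)$. arXiv:2411.18766.

BENAÏM, M. 1999. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1–68.

BERTSEKAS, D. P. 1982. Projected Newton methods for optimization problems with simple constraints. *SIAM J. Control Optim. 20*, 221–246.

BHATNAGAR, S. 2005. Adaptive multivariate three-timescale stochastic approximation algorithms for simulation based optimization. *ACM Trans. Model. Comput. Simul. 15*, 74–107.

BOLTE, J. AND PAUWELS, E. 2022. Curiosities and counterexamples in smooth convex optimization. *Math. Program. 195*, 553–603.

BROCKETT, R. W. 2007. Optimal control of the Liouville equation. *AMS/IP Stud. Adv. Math. 39*, 23–35.

DUPUIS, P. AND NAGURNEY, A. 1993. Dynamical systems and variational inequalities. *Ann. Oper. Res. 44*, 9–42.

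GAFNI, E. M. AND BERTSEKAS, D. P. 1984. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim. 22*, 936–964.

GHOSHDASTIDAR, D., DUKKIPATI, A., AND BHATNAGAR, S. 2014. Newton based stochastic optimization using $q$-Gaussian smoothed functional algorithms. *Automatica 50*, 2606–2614.

GUSTAFSON, K. 1968. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc. 74*, 488–492.

HAUSWIRTH, A., BOLOGNANI, S., AND DÖRFLER, F. 2021. Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization. *SIAM J. Control Optim. 59*, 635–668.

HIRSCH, M. W. 1976. *Differential Topology*. Springer, New York.

KARTIKEY, K. AND BHATNAGAR, S. 2026. Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380.

KRUK, Ł., LEHOCZKY, J., RAMANAN, K., AND SHREVE, S. 2007. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab. 35*, 1740–1768.

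NEWHOUSE, S., RUELLE, D., AND TAKENS, F. 1978. Occurrence of strange Axiom A attractors near quasi periodic flows on $T^m$, $m\ge3$. *Comm. Math. Phys. 64*, 35–40.

PACHAL, S., PRASHANTH, L. A., BHATNAGAR, S., AND ACHAR, A. 2026. Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893.

SONTAG, E. D. 1998. *Mathematical Control Theory*, 2nd ed. Springer, New York.

SPALL, J. C. 2000. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Autom. Control 45*, 1839–1853.

TURAEV, D. 2015. Maps close to identity and universal maps in the Newhouse domain. *Comm. Math. Phys. 335*, 1235–1277.
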